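\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ER}{\exists\R}
\newcommand{\EAR}{\exists\forall\R}

\title{Every Polynomial Is a Mean--Variance Landscape:\\
Limits of Local Optimization in Discounted MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maximizing the mean return of a Markov decision process (MDP) under a variance
constraint is hard, so actor-critic methods aim only for a local saddle point of
the Lagrangian. We study how far such a guarantee can be pushed. Our main result
is a universality theorem. For any fixed rational discount factor, every rational
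polynomial on a cube is realized by the Lagrangian of an irreducible MDP with
tabular policies, and no stationary point or local minimizer is gained or lost.
We derive three lower bounds. Locating a locally optimal policy to within distance
less than $1/2$ is hard for the existential theory of the reals, whereas distance
$1/2$ is trivial. Deciding whether a local saddle point exists is
$\EAR$-complete, whereas for average reward MDPs it is in NP. Finally, the actor's
limiting ODE, started at the uniform policy, can stay far from optimal for a time
doubly exponential in the number of states, even when all its equilibria are
global minimizers.
\end{abstract}

\section{Introduction}

In an irreducible MDP with tabular policies, the expected discounted return is a
benign objective. It is not concave, but its stationary points are globally
optimal, and with good state coverage, gradient ascent approaches the optimum in
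polynomial time~\cite{AKLM}. A decision maker who cares about {\em risk} may also
want to control the {\em variance of the return}~\cite{Sobel}. Global optimization
then becomes NP-hard~\cite{MT}, and the usual response has been to look for
{\em locally} optimal policies~\cite{TDM,PG}.

Prashanth and Ghavamzadeh~\cite{PG} consider the problem
\begin{equation}\label{eq:problem}
\max_\theta V(\theta)\qquad\text{subject to}\qquad\Lambda(\theta)\le\alpha,
\end{equation}
where $V$ and $\Lambda$ are the mean and variance of the return. Their algorithms
descend in $\theta$ and ascend in $\lambda$ on
$L(\theta,\lambda)=-V(\theta)+\lambda(\Lambda(\theta)-\alpha)$, and the stated
guarantee is asymptotic convergence to a feasible local saddle point. They leave
finite-time bounds on the quality of the solution as an open problem. They also
notice an obstacle peculiar to discounting: the gradient of the variance involves
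two visiting distributions, one discounted by $\gamma$ and one by $\gamma^2$.

We show that these two discounted flows can be controlled separately, and that
this freedom lets the Lagrangian imitate any polynomial. Our contributions are as
follows.

\paragraph{Discounted reward setting.}
Given a polynomial $f$ on $[0,1]^n$, we build an irreducible MDP with at most two
actions per state and three reward values. Its locally optimal policies, and its
local saddle points, correspond one-to-one to the local minimizers of $f$
(Theorem~\ref{thm:main} and Corollary~\ref{cor:constrained}). Every state has its
own free policy parameter, so the effect comes from the variance and not from a
restricted policy class.

\paragraph{Complexity of local optimality.}
Finding a policy at $\ell_\infty$-distance less than $1/2$ from {\em some} locally
optimal policy is $\ER$-hard (Theorem~\ref{thm:locate}). The constant is sharp.
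The decision version of~\eqref{eq:problem} lies in $\ER$, so a rough location of
a local optimum is as hard to obtain as an exact answer to the global problem.
Deciding whether a local saddle point exists is complete for the next level,
$\EAR$ (Theorem~\ref{thm:exist}).

\paragraph{Average reward setting.}
The same existence question is in NP (Proposition~\ref{prop:average}). Thus the
two settings of~\cite{PG} differ in complexity unless $\mathrm{NP}=\EAR$, which
would collapse the polynomial hierarchy.

\paragraph{Speed of convergence.}
We give MDPs with $O(k)$ states and polynomially bounded rewards, in which the
actor's ODE has no suboptimal equilibrium and yet is $1/10$-suboptimal until time
$2^{2^k}$ (Theorem~\ref{thm:slow}). This needs no complexity assumption.

\begin{remark}
Theorems~\ref{thm:locate} and~\ref{thm:exist} concern exact local optimality, and
their instances may hinge on extremely small differences in value.
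Theorem~\ref{thm:slow} has a large gap in value, but it concerns the limiting ODE
and not the noisy iterates. None of them prevents an algorithm from making the
gradient small.
\end{remark}

\paragraph{Closely related works.}\mbox{}\\
{\bf (1)} Mannor and Tsitsiklis~\cite{MT} prove NP-hardness for finite horizons,
and Piribauer et al.~\cite{PSB} prove EXPTIME-hardness for history-dependent
policies in shortest path problems. Both concern global optima. Tamar et
al.~\cite{TDM} give an example of nonconvexity. We know of no earlier
characterization of the complexity of local optimality for these problems.\\
{\bf (2)} Sangadi et al.~\cite{SPJ} prove an $O(n^{-1/4})$ stationarity bound for
a variant of the algorithm of~\cite{PG}. Theorem~\ref{thm:slow} shows that a small
gradient says very little about suboptimality here. The risk-neutral softmax lower
bound of Li et al.~\cite{LWCC} is doubly exponential in $1/(1-\gamma)$, but
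polynomial in the number of states when $\gamma$ is fixed.\\
{\bf (3)} Ahmadi and Zhang~\cite{AZ} show that approaching a local minimizer of a
quadratic program is NP-hard, and Koh et al.~\cite{KMSV} transfer this to quantum
training objectives. We borrow their use of homogeneity to push local minimizers
to the origin or to the far boundary. To pass from NP to $\ER$ we add repeated
squaring, a standard device (see~\cite{JP,SS}), which here must work at every
stationary point.\\
{\bf (4)} Markov chains with {\em shared} parameters are known to encode
polynomials~\cite{JKPW}. In our construction the variance itself must enforce the
sharing. We do so with quadratic penalties, as in the circuit simulation of
Fearnley et al.~\cite{FGHS}, and make them exact by a first-order correction in
the spirit of Fletcher~\cite{Fletcher}.

\paragraph{Organization of the paper.}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:disc} shows how to
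prescribe two moments of the return, and Section~\ref{sec:univ} proves
universality. Section~\ref{sec:avg} treats average rewards. The lower bounds are
in Sections~\ref{sec:complexity} and~\ref{sec:conv}, and
Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

All MDPs are finite, with rational transition probabilities, deterministic
rational rewards $r(x,a)$ and an initial state $x^0$. The discount factor
$\gamma\in(0,1)$ is an arbitrary fixed rational. Under a stationary policy $\mu$,
the first two moments of the return are the unique solution of the Bellman
equations~\cite{Sobel,PG}
\begin{equation}\label{eq:bellman}
\begin{aligned}
V^\mu(x)&=\E\big[r(x,a)+\gamma V^\mu(x')\big],\\
U^\mu(x)&=\E\big[r(x,a)^2+2\gamma r(x,a)V^\mu(x')+\gamma^2U^\mu(x')\big],
\end{aligned}
\end{equation}
where $a\sim\mu(\cdot|x)$ and $x'\sim P(\cdot|x,a)$.

We use tabular policies: $\theta\in\Theta$ lists the action probabilities. We
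write $V(\theta)$ and $U(\theta)$ for the moments at $x^0$, and
$\Lambda=U-V^2$. In our constructions, $N$ {\em decision states} have actions
$\{0,1\}$ and all other states have one action, so that $\Theta=[0,1]^N$ and
$\theta_s=\mu(1|s)$. They satisfy the two standing assumptions of~\cite{PG}:

\medskip\noindent
{\bf (A1)} {\em The action probabilities are $C^1$ functions of $\theta$.}

\noindent
{\bf (A2)} {\em Every policy induces an irreducible chain.}

\medskip
A policy is {\em locally optimal} if it is a local maximizer
of~\eqref{eq:problem}. A pair $(\theta,\lambda)$ is a {\em local saddle point} if
$\theta$ locally minimizes $L(\cdot,\lambda)$ on $\Theta$ and $\lambda$ locally
maximizes $L(\theta,\cdot)$ on $[0,\infty)$. The second condition says that
$\Lambda(\theta)\le\alpha$, with equality if $\lambda>0$.\footnote{In~\cite{PG},
$\lambda$ is confined to $[0,\lambda_{\max}]$. Any extra local saddle points that
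this creates are infeasible.} A point $\theta$ is {\em stationary} for $F$ if
$\nabla F(\theta)\cdot(\theta'-\theta)\ge0$ for all $\theta'\in\Theta$. The
stationary points of $L(\cdot,\lambda)$ are the equilibria of the actor's ODE with
an exact critic,
\begin{equation}\label{eq:ode}
\dot\theta_t=\check\Gamma\big(-\nabla_\theta L(\theta_t,\lambda)\big),
\end{equation}
where $\check\Gamma$ projects onto the tangent cone of $\Theta$. We write
$|\cdot|$ for the Euclidean norm, and $\|f\|_1$ for the sum of the absolute values
of the coefficients of a polynomial $f$.

The classes $\ER$ and $\EAR$ consist of the problems that reduce in polynomial
time to the truth of existential, respectively existential--universal, sentences
over the reals. They contain NP and $\Sigma_2^p$, respectively. We use two known
facts.

\medskip\noindent
{\bf (F1)} \cite{SS} {\em For integer polynomials $p$ of degree at most four,
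deciding $\exists y\in[0,1]^m:p(y)=0$ is $\ER$-complete, and deciding
$\exists x\in[0,1]^l\ \forall y\in[0,1]^m:p(x,y)\ne0$ is $\EAR$-complete.}

\medskip
To obtain this form, start from \cite[Corollary~1.3]{SS}. It gives completeness,
for $\ER$ and for the complement of $\EAR$, of sentences $\exists y\,\varphi$ and
$\forall x\exists y\,\varphi$ over closed boxes, where $\varphi$ is a negation-free
combination of weak inequalities. Replace each atom $T\ge0$ by the term $(T-s)^2$
with an existential slack $s\ge0$, conjunctions by sums, and disjunctions by
products, and require the result to vanish. Name each subterm by an existential
variable, and add the squares of the resulting quadratic equations. The new
variables have bounds of polynomial bit length, so all ranges can be rescaled to
$[0,1]$.

\medskip\noindent
{\bf (F2)} \cite[Theorem~1]{JP} {\em Let an integer polynomial of degree $d$ in
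$j$ variables have coefficients of bit size at most $\tau$. If it is positive on
$\{y\ge0:\sum_iy_i\le1\}$, then its minimum there is at least
$2^{-(\tau+1)d^{j+1}}d^{-(j+1)d^{j+1}}$.}

\section{Discounted Reward Setting}\label{sec:disc}

Suppose that the trip between two decision states takes a random time $\tau$. The
mean return propagates through $\E[\gamma^\tau]$ and the second moment through
$\E[\gamma^{2\tau}]$. With two possible durations, an action can change the first
quantity and leave the second alone. The following lemma exploits this.

Let
\[
\delta=\frac{\gamma^3(1-\gamma)}{16(N+1)}.
\]
Take $b\in\Q^N$ and a strictly lower triangular $M\in\Q^{N\times N}$ with zero row
sums and $|M_{sj}|\le\delta$. Define polynomials in $\theta$ recursively by
\begin{equation}\label{eq:g}
m_s=b_s+\sum_{j<s}M_{sj}g_j,\qquad g_s=\theta_sm_s,\qquad s=1,\dots,N.
\end{equation}
We call an expression $B_0(g)+\sum_s\theta_sB_s(g)$ {\em biaffine} if
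$B_0,\dots,B_N$ are affine functions with rational coefficients.

\begin{lemma}\label{lem:moments}
Given $b$, $M$ and a biaffine $B$, one can construct in polynomial time an MDP
with $8(N+1)$ states, $N$ of them decision states, and a constant $c$, such that
(A2) holds and
\[
V(\theta)=\sum_{s=1}^Ng_s,\qquad U(\theta)=c+B(\theta,g)
\qquad\text{for all }\theta\in[0,1]^N.
\]
The rewards lie in $\{-R,0,R\}$, where $R$ is polynomially bounded in
$N+\|b\|_1+\|B\|_1$. Every nonzero transition probability is at least
$1/(8(N+1))$.
\end{lemma}

\begin{proof}
For each $j\in\{0,\dots,N\}$ there is a {\em hub} $j$, a delay state $\bar\jmath$,
and six states $(j,\tau,\sigma)$ with $\tau\in\{2,3\}$ and $\sigma\in\{-1,0,1\}$.
Hub $0$ is $x^0$ and has only action $0$. The other hubs are the decision states.
State $(j,\tau,\sigma)$ pays $\sigma R$, and all other states pay $0$. From
$(j,2,\sigma)$ the chain moves to $j$, and from $(j,3,\sigma)$ it moves to
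$\bar\jmath$ and then to $j$. A trip from a hub to hub $j$ thus lasts $\tau$ steps
and earns the discounted reward $Y=\gamma R\sigma$.

Define functions of $\tau$, listed by their values at $\tau=2,3$:
\[
\chi_1=\frac{(-\gamma^2,\,1)}{\gamma^3(1-\gamma)},\qquad
\chi_2=\frac{(1,\,-1)}{\gamma^2(1-\gamma)},\qquad
\chi_3=\frac{(-\gamma,\,1)}{1-\gamma}.
\]
Summing over $\tau$, we have
\[
\textstyle\sum\chi_1\gamma^\tau=\sum\chi_2\gamma^\tau=\sum\chi_3=1,\qquad
\sum\chi_1\gamma^{2\tau}=\sum\chi_2=\sum\chi_3\gamma^\tau=0.
\]
Put $\gamma_1=(\gamma^2+\gamma^3)/2$, $\gamma_2=(\gamma^4+\gamma^6)/2$ and
$\kappa_i=\gamma_i/((1-\gamma_i)(N+1))$. For $s\ge1$ and $a\in\{0,1\}$, define
numbers $e_{sa}$ and $C_{saj}$ by the identity of affine functions
\begin{equation}\label{eq:coeff}
\kappa_2\Big(e_{sa}+\frac2{\kappa_1}\sum_{j=1}^NC_{saj}g_j\Big)
=\frac{B_0(g)}N+aB_s(g),
\end{equation}
and set $C_{sa0}=-\sum_{j\ge1}C_{saj}$ and $M_{s0}=0$. For $s=0$, set all of
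$b,M,e,C$ to zero. From hub $s$, action $a$ leads to $(j,\tau,\sigma)$ with
probability
\begin{align*}
p_{sa}(j,\tau,\sigma)={}&\frac1{6(N+1)}+\frac{aM_{sj}\chi_1(\tau)}3\\
&+\frac{\sigma}{2\gamma R}\Big(C_{saj}\chi_2(\tau)
 +\mathbf 1_{j=0}\frac{ab_s}{\kappa_1}\chi_3(\tau)\Big)
 +\mathbf 1_{j=0}\frac{(3\sigma^2-2)e_{sa}}{4\gamma^2R^2}.
\end{align*}
The second term sums to zero over $j$, and the last two sum to zero over $\sigma$,
so the total is one. The second term is at most $1/(48(N+1))$ in absolute value.
Choose $R$ so that the last two together obey the same bound. Then $p_{sa}$ lies
between $3/4$ and $5/4$ times the uniform distribution. This gives (A2) and the
bound on the probabilities.

Let $J$ be the next hub. Given $(s,a)$, the identities for the $\chi_i$ yield
\begin{gather*}
\E[\gamma^\tau\mathbf 1_{J=j}]=\frac{\gamma_1}{N+1}+aM_{sj},\qquad
\E[\gamma^{2\tau}\mathbf 1_{J=j}]=\frac{\gamma_2}{N+1},\\
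\E[Y]=\frac{ab_s}{\kappa_1},\qquad
\E[Y\gamma^\tau\mathbf 1_{J=j}]=C_{saj},\qquad
\E[Y^2]=\tfrac23\gamma^2R^2+e_{sa}.
\end{gather*}
Let $V_s,U_s$ be the moments of the return from hub $s$, and let $\bar V,\bar U$
be their averages over the hubs. That return is $Y$ plus $\gamma^\tau$ times the
return from $J$. By the Markov property,
\[
V_0=\gamma_1\bar V,\qquad
V_s=V_0+\theta_s\Big(\frac{b_s}{\kappa_1}+\sum_jM_{sj}V_j\Big)\quad(s\ge1).
\]
The rows of $M$ sum to zero, so $\kappa_1(V_s-V_0)$ satisfies~\eqref{eq:g} and
equals $g_s$. Substituting into $V_0=\gamma_1\bar V$ gives $V_0=\sum_sg_s$.
Likewise,
\[
U_s=\tfrac23\gamma^2R^2+c_s+\gamma_2\bar U,\qquad
c_s=\sum_a\mu(a|s)\Big(e_{sa}+2\sum_{j=0}^NC_{saj}V_j\Big).
\]
As $c_0=0$, solving gives $U_0=c+\kappa_2\sum_{s\ge1}c_s$ with
$c=2\gamma^2R^2/(3(1-\gamma_2))$. Since $\sum_jC_{saj}=0$, we may replace $V_j$ by
$V_j-V_0$ in $c_s$. Then~\eqref{eq:coeff} gives
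$\kappa_2c_s=B_0(g)/N+\theta_sB_s(g)$, and summing over $s$ finishes the proof.
\end{proof}

\section{Universality of the Discounted Reward Lagrangian}\label{sec:univ}

\subsection{Structure of the Construction}

Recursion~\eqref{eq:g} uses each parameter once, whereas a polynomial uses its
variables repeatedly. We therefore take $z=(\theta_1,\dots,\theta_n)$ as the
variables and declare each further coordinate $\theta_s$ to be a {\em copy} of
some $z_{i(s)}$. Define the residuals and a differential operator by
\[
r_s=\theta_s-z_{i(s)}\quad(s>n),\qquad
\D=\sum_{s>n}r_s\frac{\partial}{\partial\theta_s}.
\]
Let $\iota(z)$ be the {\em tied} policy, that is, the one with $r=0$. The policy
class does not require $r=0$. Instead, the Lagrangian will decrease strictly as
$r$ shrinks.

\begin{theorem}\label{thm:main}
Fix $d$. Given $f\in\Q[z_1,\dots,z_n]$ of degree at most $d$ with $\nu$ monomials,
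and positive rationals $b_1,\dots,b_n$, one can construct in polynomial time an
MDP as in Lemma~\ref{lem:moments}, with $N\le n+2^{d+1}\nu$, such that
\begin{equation}\label{eq:main}
\Lambda(\theta)=c+V(\theta)+F(\theta),\qquad F(\theta)=f(z)+\Psi(\theta).
\end{equation}
Here $\Psi$ is a polynomial, and the following hold on $\Theta$.
\begin{enumerate}
\item[(i)] $\Psi$ and $\nabla\Psi$ vanish where $r=0$. Moreover,
$\D\Psi\ge|r|^2$ and $\Psi\ge|r|^2/2$.
\item[(ii)] $V-\sum_{i\le n}b_iz_i$ lies in $[0,N-n]$ and depends only on the copy
coordinates.
\item[(iii)] $N$ and $\Psi$ do not depend on $b_1,\dots,b_n$. A variable that
occurs in no monomial of $f$ of degree at least three has no copies and does not
occur in $\Psi$.
\item[(iv)] The degree of $\Psi$ is bounded in terms of $d$, and $\|\Psi\|_1$ is
polynomially bounded in $n+\|f\|_1$. The reward $R$ is polynomially bounded in
$n+\|f\|_1+\sum_ib_i$.
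\end{enumerate}
\end{theorem}

\begin{proof}
The proof has three steps. We compute the monomials at tied policies, remove the
first-order error at other policies, and dominate what remains by a penalty.

\medskip\noindent
{\bf Step 1: (Monomials)}
Write $f=f_{\le2}+\sum_{\omega\in\Omega}f_\omega z^\omega$. Here $f_{\le2}$ has
degree at most two, each $\omega\in\Omega$ is a word of length $|\omega|\ge3$ over
$\{1,\dots,n\}$, and $z^\omega$ is the product of the corresponding variables. Let
$\mathcal W$ be the set of nonempty subsequences of words in $\Omega$. For
$\omega\in\mathcal W$, let $i(\omega)$ be its last letter and $\omega'$ the word
with that letter removed.

For $s\le n$ put $m_s=b_s$, so that $g_s=b_sz_s$. For each $\omega\in\mathcal W$,
in order of length, introduce two copies $\omega+$ and $\omega-$ of
$z_{i(\omega)}$, and put
\[
m_{\omega\pm}=1\pm\delta h_{\omega'},\qquad
h_\omega=\tfrac12(g_{\omega+}-g_{\omega-}),\qquad h_\emptyset=1.
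\]
This has the form~\eqref{eq:g}, and each nonzero row of $M$ has the two nonzero
entries $\pm\delta/2$. Since $\delta\le1/4$, induction gives $|h_\omega|\le1$ and
$m_{\omega\pm}\in[3/4,5/4]$. Note that $m_{\omega+}+m_{\omega-}=2$.

Set $\xi_\omega=(r_{\omega+}-r_{\omega-})/2$ and
$\zeta_\omega=(r_{\omega+}+r_{\omega-})/2$. Then
\[
h_\omega=\delta z_{i(\omega)}h_{\omega'}+\epsilon_\omega,\qquad
\epsilon_\omega=\tfrac12(m_{\omega+}r_{\omega+}-m_{\omega-}r_{\omega-})
=\xi_\omega+\delta\zeta_\omega h_{\omega'}.
\]
Unrolling this recursion gives
\begin{equation}\label{eq:Delta}
\Delta_\omega:=h_\omega-\delta^{|\omega|}z^\omega
=\sum_{\omega=uv}\delta^{|v|}z^v\epsilon_u.
\end{equation}
Here and below, the sum is over splittings of $\omega$ into a nonempty prefix $u$
and a possibly empty suffix $v$. In particular $\Delta_\emptyset=0$. We also have
\[
\D h_\omega=\epsilon_\omega
+\tfrac\delta2(\theta_{\omega+}+\theta_{\omega-})\,\D h_{\omega'}.
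\]
Write $\varrho=\|r\|_\infty\le1$. Since $|\epsilon_\omega|\le\varrho$ and $\D z=0$,
it follows that
\begin{equation}\label{eq:bounds}
|\Delta_\omega|\le2\varrho,\qquad
|\D\Delta_\omega|=|\D h_\omega|\le2\varrho,\qquad|\D m_s|\le\tfrac12.
\end{equation}

\noindent
{\bf Step 2: (First-Order Correction)}
The error $\Delta_\omega$ is of first order in $r$, so no quadratic penalty can
dominate it. However, the coefficients of its linear part are monomials that the
MDP already computes. Define
\[
H_\omega=h_\omega-\sum_{\omega=uv}\big(\xi_uh_v+\delta\zeta_uh_{u'v}\big).
\]
This is biaffine, because $\xi_u,\zeta_u$ are linear in $\theta$ and each $h$ is
affine in $g$. By~\eqref{eq:Delta},
\begin{equation}\label{eq:second}
H_\omega-\delta^{|\omega|}z^\omega=\sum_{\omega=uv}
\Big(-\xi_u\Delta_v+\delta^{|v|+1}z^v\zeta_u\Delta_{u'}
-\delta\zeta_u\Delta_{u'v}\Big).
\end{equation}
We have $\D\xi_u=\xi_u$, $\D\zeta_u=\zeta_u$ and $|\xi_u|,|\zeta_u|\le\varrho$.
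So~\eqref{eq:bounds} gives
\begin{equation}\label{eq:DH}
\big|\D(H_\omega-\delta^{|\omega|}z^\omega)\big|
\le4(1+2\delta)|\omega|\varrho^2\le6d\varrho^2.
\end{equation}

\noindent
{\bf Step 3: (Penalty)}
Each $z_i=g_i/b_i$ is linear both in $\theta$ and in $g$. Hence every quadratic
polynomial in $z$ is biaffine, and so is
\[
\Pi:=\sum_{s>n}m_sr_s^2
=\sum_{s>n}\big((\theta_s-2z_{i(s)})g_s+z_{i(s)}^2\big),
\]
where the equality uses $m_{\omega+}+m_{\omega-}=2$. By~\eqref{eq:bounds},
\[
\D\Pi=\sum_{s>n}(2m_s+\D m_s)r_s^2\ge|r|^2.
\]
Let $V=\sum_sg_s$ and $\ell=\sum_{i\le n}b_iz_i+\sum_{s>n}z_{i(s)}$. Then
$V-\ell=\sum_{s>n}m_sr_s$. Thus $|V-\ell|\le N\varrho$ and
$|\D(V-\ell)|\le\frac32N\varrho$, so that
$|\D((V-\ell)^2)|\le3N^2\varrho^2$.

Put $K=1+3N^2+6d\sum_{\omega\in\Omega}|f_\omega|\delta^{-|\omega|}$, and apply
Lemma~\ref{lem:moments} to the biaffine function
\[
B=V+2\ell V-\ell^2+f_{\le2}
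+\sum_{\omega\in\Omega}f_\omega\delta^{-|\omega|}H_\omega+K\Pi.
\]
Since $\Lambda=c+B-V^2$, we obtain~\eqref{eq:main} with
\[
\Psi=K\Pi-\Big(\sum_{s>n}m_sr_s\Big)^2
+\sum_{\omega\in\Omega}f_\omega\delta^{-|\omega|}
 \big(H_\omega-\delta^{|\omega|}z^\omega\big).
\]
By~\eqref{eq:second}, every term of $\Psi$ has two factors that vanish at $r=0$.
So $\Psi$ and $\nabla\Psi$ vanish there. The estimates above and~\eqref{eq:DH} give
\[
\D\Psi\ge K|r|^2-(K-1)\varrho^2\ge|r|^2.
\]
Along the segment $\iota(z)+t(\theta-\iota(z))$, $0<t\le1$, the derivative of
$\Psi$ is $\D\Psi/t\ge t|r|^2$. Integrating gives $\Psi\ge|r|^2/2$, which proves
(i).

Claim (ii) follows from $0\le g_{\omega+}+g_{\omega-}\le2$, and (iii) can be read
off the formula for $\Psi$. For (iv), note that $\deg h_\omega\le d$,
$\|h_\omega\|_1\le2$ and $\delta^{-d}=O(N^d)$.
\end{proof}

\subsection{Local Optima and Local Saddle Points}

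By~\eqref{eq:main}, the Lagrangian of this MDP is
\begin{equation}\label{eq:L}
L(\theta,\lambda)=(\lambda-1)V(\theta)+\lambda\big(F(\theta)+c-\alpha\big).
\end{equation}
In particular, $L(\cdot,1)$ equals $F$ up to a constant.

\begin{corollary}\label{cor:landscape}
The map $\iota$ carries the stationary points, local minimizers and global
minimizers of $f$ on $[0,1]^n$ bijectively onto those of $L(\cdot,1)$ on $\Theta$.
\end{corollary}

\begin{proof}
If $r\ne0$, then $\nabla F(\theta)\cdot(\iota(z)-\theta)=-\D\Psi<0$, so $\theta$ is
not stationary. If $r=0$, then $\nabla F=(\nabla f,0)$. Finally,
$F(\theta)\ge f(z)=F(\iota(z))$ for all $\theta$, which settles the claims about
minimizers.
\end{proof}

\begin{corollary}\label{cor:constrained}
Given $f$ of bounded degree, one can construct in polynomial time a strictly
feasible instance of~\eqref{eq:problem} with the following properties.
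\begin{enumerate}
\item[(i)] The map $\theta\mapsto z$ is a homeomorphism from the locally optimal
policies onto the local minimizers of $f$ on $[0,1]^n$, and from the optimal
policies onto the global minimizers.
\item[(ii)] The local saddle points are exactly the pairs $(\theta,1)$ with
$\theta$ locally optimal. A global saddle point exists.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} to $f$, regarded as a function of $z$ and one more
variable $w$. Give $w$ the weight $\beta=4(N+\|F\|_1)$, which is possible by (iii),
and give the other variables weight one. Put $\alpha=c+\beta/2$. Then
\[
\Lambda-\alpha=\beta\big(w-\tfrac12\big)+G,\qquad|G|\le\beta/4,
\]
and neither $G$ nor $F$ depends on $w$. So a policy is feasible exactly when
$w\le w^\circ:=1/2-G/\beta$, and $w^\circ\in[1/4,3/4]$. Taking $w=0$ gives strict
feasibility.

Since $V$ increases strictly with $w$, a locally optimal policy has $w=w^\circ$.
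By~\eqref{eq:main}, feasible policies satisfy $V\le\alpha-c-F$, with equality at
$w=w^\circ$. Hence the locally (globally) optimal policies are the local (global)
minimizers of $F$ with $w=w^\circ$. Corollary~\ref{cor:landscape} now gives (i).

By~\eqref{eq:L}, $\partial L/\partial w=(\lambda-1)\beta$. At a local saddle point,
$\lambda<1$ would force $w=1$, which is infeasible. Also, $\lambda>1$ would force
$w=0$, where the constraint is slack. So $\lambda=1$, and the saddle conditions
say that $\theta$ locally minimizes $F$ and $w=w^\circ$. A global minimizer of $F$
with $w=w^\circ$ gives a global saddle point.
\end{proof}

\begin{remark}{\bf (Randomization)}
It is inferred in \cite[Section~3]{PG}, from the theory of linearly constrained
MDPs, that one randomization suffices for optimality. This fails for stationary
policies. With $f=\sum_i(z_i-1/2)^2$, the unique optimal policy randomizes at all
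$n+1$ decision states. With $f=p^2$, the optimal set is homeomorphic to the zero
set of $p$ in the cube, whenever that set is nonempty.
\end{remark}

\begin{remark}{\bf (Unit Rewards and Boltzmann Policies)}
Dividing the rewards by $R$ and $\alpha$ by $R^2$ gives rewards in $\{-1,0,1\}$,
and only multiplies the Lagrange multipliers by $R$. Next, replace $p_{sa}$ by
$2p_{sa}-p_{s,1-a}$ at the decision states. These are still positive
distributions, and playing action $1$ with probability $\mu\in[1/3,2/3]$ now has
the effect of $\theta_s=3\mu-1$. So both corollaries transfer to tabular Boltzmann
policies with logits in $[-\ln2,\ln2]^N$.
\end{remark}

\section{Average Reward Setting}\label{sec:avg}

Here $L=-\rho+\lambda(\eta-\rho^2-\alpha)$, where $\rho$ and $\eta$ are the
long-run averages of the reward and of its square. Under (A2), the tabular
policies are homeomorphic to the polytope of stationary state-action
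distributions $\pi$ (see~\cite{Puterman}). On this polytope $\rho$ and $\eta$ are
linear, so $L$ is concave, as observed in~\cite{FKL}. This leaves no room for the
construction above.

\begin{proposition}\label{prop:average}
Under (A2), deciding whether the average reward Lagrangian has a local saddle
point is in NP.
\end{proposition}

\begin{proof}
A local saddle point with $\lambda=0$ is a feasible maximizer of $\rho$, and
linear programming decides whether there is one. Let $\lambda>0$. For points
$\pi,\pi'$ with averages $(\rho,\eta)$ and $(\rho',\eta')$,
\[
L(\pi',\lambda)-L(\pi,\lambda)=\ell(\pi')-\lambda(\rho'-\rho)^2,
\]
where $\ell(\pi')=\lambda(\eta'-\eta)-(1+2\lambda\rho)(\rho'-\rho)$. We claim that
$\pi$ is a local minimizer if and only if
\begin{equation}\label{eq:vertex}
\ell(\pi')\ge0\text{ at every vertex }\pi',\text{ strictly if }\rho'\ne\rho.
\end{equation}
Necessity follows by moving toward $\pi'$. Conversely, \eqref{eq:vertex} gives an
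$\varepsilon>0$ with $\ell(\pi')\ge\varepsilon|\rho'-\rho|$ at the vertices. By
convexity this holds everywhere, and it implies local minimality.

Under~\eqref{eq:vertex}, $\pi$ is a mixture of vertices with $\ell=0$. These have
the same $\rho$ as $\pi$, and hence the same $\eta$. So a local saddle point may
be taken to be a vertex. For a vertex, \eqref{eq:vertex} is a system of linear
inequalities in $\lambda$ with coefficients of polynomial size. If it has a
positive solution, it has one of polynomial size. Guess the vertex and $\lambda$,
and check $\eta-\rho^2=\alpha$. Then verify~\eqref{eq:vertex} by minimizing $\ell$
and computing the range of $\rho$ on the optimal face.
\end{proof}

\section{Complexity Analysis of the Discounted Reward Problem}
\label{sec:complexity}

Both reductions start by homogenizing a polynomial $p$ from (F1). For
$y\in\R^{2m}_{\ge0}$, put $S(y)=\sum_iy_i$ and $\sigma=S(y)/m$, and define the
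polynomial
\[
q(x,y)=\Big(\sigma^4p\big(x,\tfrac{y_1}\sigma,\dots,\tfrac{y_m}\sigma\big)\Big)^2
+\sigma^6\sum_{i=1}^m(y_i+y_{m+i}-\sigma)^2.
\]
It is nonnegative, has total degree at most $16$, and is homogeneous of degree $8$
in $y$. Moreover,
\begin{equation}\label{eq:zeros}
q(x,\cdot)\text{ has a zero in }\R^{2m}_{\ge0}\setminus\{0\}
\iff p(x,\cdot)\text{ has a zero in }[0,1]^m.
\end{equation}
Indeed, such a zero of $q$ has $\sigma>0$ and $y_i\le\sigma$ for all $i$, while a
zero $\bar y$ of $p$ gives the zero $(\bar y,\mathbf 1-\bar y)$ of $q$.

\subsection{Locating a Locally Optimal Policy}

\begin{theorem}\label{thm:locate}
It is $\ER$-hard to find a policy at $\ell_\infty$-distance less than $1/2$ from
some locally optimal policy of~\eqref{eq:problem}. Precisely, every problem in
$\ER$ can be decided in polynomial time with one call to any procedure for this
task. This holds for strictly feasible instances that satisfy (A1) and (A2), have
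at most two actions per state, and have a global saddle point. It also holds when
the target is the policy of some local saddle point, or some local minimizer of
$L(\cdot,1)$.
\end{theorem}

The uniform policy is within distance $1/2$ of every policy, so the constant
cannot be increased.

\begin{proof}
Take an instance $p(y)$ of the first problem in (F1), and form $q(y)$. If $p$ has
no zero in the cube, then (F2) applies to the integer polynomial
$m^8q(y_1,\dots,y_{2m-1},1-\sum_{i<2m}y_i)$. We can therefore compute a
polynomially bounded integer $k\ge1$ such that
\begin{equation}\label{eq:gap}
p\text{ has no zero in }[0,1]^m\quad\Longrightarrow\quad
q\ge2^{-2^k}S^8\text{ on }\R_{\ge0}^{2m}.
\end{equation}
Let $\phi(y)=\frac12(S(y)/(2m))^8$, which is at most $1/2$ on the cube. For
$(y,v)\in[0,1]^{2m}\times[0,1]^k$, define
\[
f(y,v)=q(y)-v_k^2\phi(y)+\sum_{i=1}^ke_i^2,\qquad
e_i=v_i-\tfrac14v_{i-1}^2,\quad v_0=1.
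\]

\noindent
{\bf Step 1: (Stationary Points)}
We have
\[
\partial_{v_k}f=2e_k-2v_k\phi(y),\qquad
\partial_{v_i}f=2e_i-v_ie_{i+1}\quad(i<k).
\]
Consider a stationary point. If $v_i>0$, then $\partial_{v_i}f\le0$, which gives
$e_i\le v_i/2$. The last inequality is trivial if $v_i=0$. Hence
$v_i\le v_{i-1}^2/2$, and so $v_i\le2^{1-2^i}<1$ for all $i\ge1$. Stationarity now
gives $\partial_{v_i}f\ge0$. By downward induction $e_i\ge0$, so
$v_i\ge v_{i-1}^2/4>0$. Thus $v$ is interior, and
\begin{equation}\label{eq:tiny}
0<v_k\le2^{1-2^k},\qquad e_k=v_k\phi(y).
\end{equation}
For this $v$, write $Q=q-v_k^2\phi$. It is a form of degree $8$ in $y$.

\medskip\noindent
{\bf Step 2: ($p$ Has No Zero)}
By~\eqref{eq:gap} and~\eqref{eq:tiny}, $Q(y)>0$ whenever $y\ne0$. The derivative of
$f$ in the feasible direction $(-y,0)$ is $-8Q(y)$. So every stationary point has
$y=0$.

\medskip\noindent
{\bf Step 3: ($p$ Has a Zero)}
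Let $(y,v)$ be a local minimizer. By~\eqref{eq:zeros} and $v_k>0$, the form $Q$
takes negative values in the cube arbitrarily close to $0$. Hence $y\ne0$.

Suppose that $\max_iy_i<1$. Then $(ty,v)$ lies in the cube for all $t$ near $1$,
and minimality forces $Q(y)=0$. So $f(ty,v)=f(y,v)$, and for $t$ close enough to
$1$ these points are local minimizers too. Applying~\eqref{eq:tiny} to them gives
$e_k=t^8v_k\phi(y)$ on an interval of values of $t$. This is impossible, since
$v_k\phi(y)>0$. Therefore $\max_iy_i=1$.

\medskip
Now apply Corollary~\ref{cor:constrained} to $f$. For each of the three targets,
the $(y,v)$-coordinates form a local minimizer of $f$. A policy at distance less
than $1/2$ from the target thus has a $y$-coordinate above $1/2$ if and only if
$p$ has a zero in the cube.
\end{proof}

\subsection{Existence of a Local Saddle Point}

\begin{theorem}\label{thm:exist}
Deciding whether the discounted reward Lagrangian has a local saddle point is
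$\EAR$-complete. Hardness holds for strictly feasible instances that satisfy (A1)
and (A2) and have at most two actions per state.
\end{theorem}

\begin{proof}
For membership, quantify existentially over $\theta$, $\lambda$, a radius, and the
solution of~\eqref{eq:bellman} for $\theta$. Then quantify universally over a
second policy and its solution of~\eqref{eq:bellman}. The saddle conditions become
a quantifier-free formula of polynomial size.

For hardness, take an instance $p(x,y)$ of the second problem in (F1). Let
$C=1+\|q\|_1$, so that $q<CS^8$ on the cube whenever $y\ne0$. With three more
scalar variables $u,v,w\in[0,1]$, define
\[
f(x,y,u,v,w)=q(x,y)-CvS(y)^8+u\big(1-u-2S(y)\big).
\]
Apply Theorem~\ref{thm:main}. Give $u$ and $w$ the weight $\beta=4(N+\|F\|_1)$,
give the other variables weight one, and put $\alpha=c+\beta/2$. Neither $u$ nor
$w$ occurs in $\Psi$, and
\begin{equation}\label{eq:tight}
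\Lambda-\alpha=\beta\big(u+w-\tfrac12\big)+G,\qquad|G|\le\beta/4,
\end{equation}
where $G$ does not depend on $w$. Policies with $u=w=0$ are strictly feasible.

\medskip\noindent
{\bf Step 1: (The Multiplier)}
Let $(\theta,\lambda)$ be a local saddle point. If $\lambda=0$, then $w=1$, which
is infeasible. So $\lambda>0$, the constraint is tight, and~\eqref{eq:tight} gives
$u+w\in[1/4,3/4]$. By~\eqref{eq:L}, $\partial^2L/\partial u^2=-2\lambda<0$, so
$u\in\{0,1\}$. Hence $u=0$ and $w$ is interior. From
$0=\partial L/\partial w=(\lambda-1)\beta$ we get $\lambda=1$. By
Corollary~\ref{cor:landscape}, $(x,y,0,v,w)$ is a local minimizer of $f$.

\medskip\noindent
{\bf Step 2: (A Saddle Point Gives a Witness)}
The condition $\partial_uf\ge0$ gives $S(y)\le1/2$. If $y\ne0$, then $y$ can be
scaled both up and down, which forces $q(x,y)=CvS(y)^8$. But then $v<1$, and
increasing $v$ decreases $f$. So $y=0$, and $f$ vanishes at the minimizer.

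Choose $v'\in(0,1]$ close to $v$. Local minimality gives
$q(x,y')\ge Cv'S(y')^8$ for all small $y'\ge0$, and hence for all $y'\ge0$.
By~\eqref{eq:zeros}, $p(x,\cdot)$ has no zero in the cube.

\medskip\noindent
{\bf Step 3: (A Witness Gives a Saddle Point)}
Suppose that $p(x,\cdot)$ has no zero in the cube. By~\eqref{eq:zeros} and
compactness, there is an $\varepsilon>0$ such that
$q(x',y)\ge\varepsilon S(y)^8$ for all $y\ge0$ and all $x'$ near $x$. So, for
every $w$, the function $f$ vanishes at $(x,0,0,0,w)$ and is nonnegative nearby.
The corresponding tied policy locally minimizes $L(\cdot,1)$.
By~\eqref{eq:tight}, some $w\in[1/4,3/4]$ makes the constraint tight, and this
gives a local saddle point.
\end{proof}

In particular, (A1), (A2) and strict feasibility do not ensure that a local saddle
point exists. A guarantee of convergence to one needs a further hypothesis.

\begin{remark}{\bf (Stationary Points)}
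Computing a stationary point of a quadratic on $[0,1]^n$ is complete for
$\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$~\cite{FGHS}. By
Corollary~\ref{cor:landscape}, computing an equilibrium of~\eqref{eq:ode} is
CLS-hard.
\end{remark}

\section{Convergence Analysis of the Discounted Reward Actor}\label{sec:conv}

We now give the actor exact gradients, the optimal multiplier, and a landscape
without traps.

\begin{theorem}\label{thm:slow}
For every $k\ge2$ there is an instance of~\eqref{eq:problem} that satisfies (A1)
and (A2), with $O(k)$ states, rewards bounded by $k^{O(1)}$, and nonzero
transition probabilities $\Omega(1/k)$, such that:
\begin{enumerate}
\item[(i)] There is exactly one local saddle point, and its multiplier is $1$.
Every stationary point of $L(\cdot,1)$ is a global minimizer.
\item[(ii)] The solution of~\eqref{eq:ode} with $\lambda=1$, started at the
uniform policy, satisfies
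\[
L(\theta_t,1)-\min_\theta L(\theta,1)\ge\tfrac1{10}
\qquad\text{for all }0\le t\le2^{2^k}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The idea is to steer the flow through the bottleneck left by a saddle-node that
has only just disappeared. Let $\varepsilon\in(0,1/32]$ be a rational to be fixed
in Step 2. For $x,z_1,\dots,z_k\in[0,1]$, put
\[
y=x-\tfrac12+\varepsilon,\qquad v_i=z_i-\tfrac12,\qquad v_0=\varepsilon,\qquad
e_i=v_i-v_{i-1}^2,
\]
and define
\[
f=E+P,\qquad E=\sum_{i=1}^ke_i^2,\qquad P=y^3+xyv_k^2.
\]
This quartic has $O(k)$ monomials and $\|f\|_1=O(k)$, uniformly in $\varepsilon$.
The instance of Corollary~\ref{cor:constrained} therefore obeys the stated size
bounds.

\medskip\noindent
{\bf Step 1: (Equilibria)}
With $e_{k+1}=0$, we have $\partial_{v_i}E=2e_i-4v_ie_{i+1}$. Moving $v_i$ toward
$v_{i-1}^2\in[0,1/4]$ is always feasible. By downward induction, the only
stationary point of $E$ has $e=0$, that is, $v_i=\varepsilon^{2^i}$.

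Next, $\partial_xf=3y^2+(x+y)v_k^2$. If $x+y\le0$, then $y<-1/6$, and this
derivative is at least $3y^2+y/4>0$. If $x+y>0$, it is positive unless $y=v_k=0$.
At a stationary point of $f$ with $y=v_k=0$, we would have $\nabla_vP=0$, so $v$
would be stationary for $E$, which contradicts $v_k=0$.

Hence every stationary point of $f$ has $x=0$. There $\nabla_vP=0$ again, so
$e=0$. Thus $f$ has a unique stationary point, and
\begin{equation}\label{eq:min}
\min F=\min f=-\big(\tfrac12-\varepsilon\big)^3<-\tfrac1{10}.
\end{equation}
Corollaries~\ref{cor:landscape} and~\ref{cor:constrained} give (i).

\medskip\noindent
{\bf Step 2: (A Lyapunov Function)}
Let $A=E+\Psi\ge0$, so that $F=A+P$. By Theorem~\ref{thm:main}(iv), the norm of
$\nabla^2\Psi$ on $\Theta$ is at most some integer $H=k^{O(1)}$ that does not
depend on $\varepsilon$. Theorem~\ref{thm:main}(i) then gives
\[
|\nabla\Psi|\le H|r|,\qquad\tfrac12|r|^2\le\Psi\le H|r|^2,\qquad|r|\le|\nabla A|,
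\]
the last because $\D A=\D\Psi\ge|r|^2$. Since $|v_i|\le1/2$, we have
$|\nabla E|\le4|e|$ and $|e_i|\le\frac12|\partial_{v_i}E|+|e_{i+1}|$. Hence
$|e|\le k|\nabla E|\le k(1+H)|\nabla A|$. With $C=2k(1+H)+4$, these bounds give
\begin{equation}\label{eq:PL}
C^{-1}\sqrt A\le|\nabla A|\le C\sqrt A\qquad\text{on }\Theta.
\end{equation}
Also $|v_i-\varepsilon^{2^i}|\le|e_i|+|v_{i-1}-\varepsilon^{2^{i-1}}|$, so
\begin{equation}\label{eq:v}
|v_i|\le\varepsilon^{2^i}+\sqrt{kA}.
\end{equation}
Now fix $\varepsilon=1/(600C^6)$, and put $y_*=\varepsilon^{2^k}$.

\medskip\noindent
{\bf Step 3: (Trapping)}
At the uniform policy, $r=0$, $y=\varepsilon$, $A=\varepsilon^4$ and
$F\le2\varepsilon^3$. Let $T\in(0,\infty]$ be the first time at which one of the
conditions
\[
y>y_*,\qquad A<y^3,\qquad\theta\in(0,1)^N
\]
fails. Up to time $T$, the projection is inactive and $\dot\theta=-\nabla F$. So
$y^3\le F\le2\varepsilon^3$, and hence $y\le2\varepsilon$.

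By~\eqref{eq:v} and $|r|^2\le2A$, all coordinates stay within $3\varepsilon$ of
$1/2$ (the coordinate $w$ does not move). So the third condition does not fail at
$T$.

Again by~\eqref{eq:v}, $|v_k|\le y_*+\sqrt k\,y^{3/2}\le2y$. Therefore
\[
|\nabla P|\le3y^2+(x+y)v_k^2+2xy|v_k|\le11y^2,
\]
and $|\dot y|\le|\nabla F|\le Cy^{3/2}+11y^2\le2Cy^{3/2}$. If $A=y^3$ at time $T$,
then at that time~\eqref{eq:PL} gives
\begin{align*}
\frac{d}{dt}(A-y^3)&\le-|\nabla A|^2+|\nabla A||\nabla P|+3y^2|\dot y|\\
&\le-y^3\big(C^{-2}-17C\sqrt y\big)<0,
\end{align*}
because $y\le1/(300C^6)$. This cannot happen when $A-y^3$ first reaches zero from
below. So either $T=\infty$, or $y=y_*$ at time $T$.

\medskip\noindent
{\bf Step 4: (Passage Time)}
Up to time $T$ we have $\frac d{dt}y^{-1/2}\le C$. As $\varepsilon^{-1}\ge8C$,
\[
T\ge\frac{y_*^{-1/2}-\varepsilon^{-1/2}}C
\ge\frac{\varepsilon^{-2^{k-1}}}{2C}\ge2^{2^k}.
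\]
Until then $F\ge y^3>0$. Together with~\eqref{eq:min}, this proves (ii).
\end{proof}

\section{Conclusions and Future Work}\label{sec:concl}

The two discount factors in the variance gradient allow a tabular MDP to
reproduce the optimization landscape of any polynomial. As a result, the
asymptotic local guarantee sought in~\cite{PG} has no efficient counterpart under
(A1) and (A2) alone. Its target may not exist, and recognizing when it does is
$\EAR$-complete. When it does exist, locating it is $\ER$-hard. Even when it is
unique, the actor's ODE may need doubly exponential time to approach its value.

Two questions remain open. First, our construction needs $\gamma\ne\gamma^2$, and
we do not know whether the undiscounted shortest path model of~\cite{TDM} is also
universal. Second, noise may carry an actor through the bottleneck of
Theorem~\ref{thm:slow}, so the worst-case time for the stochastic iterates could
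differ from that of the ODE.

\begin{thebibliography}{99}
\bibitem{AKLM} A.~Agarwal, S.~Kakade, J.~Lee and G.~Mahajan. On the theory of
policy gradient methods: optimality, approximation, and distribution shift.
{\em JMLR}, 2021. arXiv:1908.00261.
\bibitem{AZ} A.~A.~Ahmadi and J.~Zhang. On the complexity of finding a local
minimizer of a quadratic function over a polytope. {\em Mathematical
Programming}, 2022. arXiv:2008.05558.
\bibitem{FGHS} J.~Fearnley, P.~Goldberg, A.~Hollender and R.~Savani. The
complexity of computing KKT solutions of quadratic programs. {\em STOC}, 2024.
arXiv:2311.13738.
\bibitem{FKL} J.~Filar, L.~Kallenberg and H.-M.~Lee. Variance-penalized Markov
decision processes. {\em Mathematics of Operations Research}, 1989.
\bibitem{Fletcher} R.~Fletcher. A class of methods for nonlinear programming with
termination and convergence properties. In {\em Integer and Nonlinear
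Programming}, North-Holland, 1970.
\bibitem{JP} G.~Jeronimo and D.~Perrucci. On the minimum of a positive polynomial
over the standard simplex. {\em Journal of Symbolic Computation}, 2010.
arXiv:0906.4377.
\bibitem{JKPW} S.~Junges, J.-P.~Katoen, G.~P\'erez and T.~Winkler. The complexity
of reachability in parametric Markov decision processes. {\em Journal of Computer
and System Sciences}, 2021.
\bibitem{KMSV} D.~E.~Koh, T.~Mundo, I.~Sakos and A.~Varvitsiotis. Training
variational quantum algorithms is NP-hard, even locally. arXiv:2610.05128, 2026.
\bibitem{LWCC} G.~Li, Y.~Wei, Y.~Chi and Y.~Chen. Softmax policy gradient methods
can take exponential time to converge. {\em Mathematical Programming}, 2023.
\bibitem{MT} S.~Mannor and J.~Tsitsiklis. Mean-variance optimization in Markov
decision processes. {\em ICML}, 2011. arXiv:1104.5601.
\bibitem{PSB} J.~Piribauer, O.~Sankur and C.~Baier. The variance-penalized
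stochastic shortest path problem. {\em ICALP}, 2022. arXiv:2204.12280.
\bibitem{PG} Prashanth L.~A. and M.~Ghavamzadeh. Variance-constrained
actor-critic algorithms for discounted and average reward MDPs.
arXiv:1403.6530, 2014.
\bibitem{Puterman} M.~Puterman. {\em Markov Decision Processes}. Wiley, 1994.
\bibitem{SPJ} T.~Sangadi, Prashanth L.~A. and K.~Jagannathan. A finite-sample
analysis of an actor-critic algorithm for mean-variance optimization in a
discounted MDP. arXiv:2406.07892, 2024.
\bibitem{SS} M.~Schaefer and D.~\v{S}tefankovi\v{c}. Beyond the existential theory
of the reals. {\em Theory of Computing Systems}, 2024. arXiv:2210.00571.
\bibitem{Sobel} M.~Sobel. The variance of discounted Markov decision processes.
{\em Journal of Applied Probability}, 1982.
\bibitem{TDM} A.~Tamar, D.~Di~Castro and S.~Mannor. Policy gradients with variance
related risk criteria. {\em ICML}, 2012. arXiv:1206.6404.
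\end{thebibliography}

\end{document}
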